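\documentclass[12pt]{amsart}
\usepackage[text={6in,8in},centering,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\runin}[1]{\par\medskip\noindent\textbf{#1}\ }

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title[Obstructions to dynamic global stabilization]{Obstructions to dynamic global stabilization: elementary proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a dynamic feedback evolving on a fibre bundle whose base $M$ and fibre $U$ are connected finite-dimensional manifolds. Belabbas and Ko proved that it can globally stabilize a point of $M$ only if $M$ is contractible. They also proved that, when $M$ is closed and $M$ and $U$ have positive dimension, stabilization from all but one initial state requires a nontrivial bundle. We give short proofs of both theorems, each in its weak and strong forms. The difficult case of the first is reduced to a single connecting homomorphism, with no use of loop spaces or spectral sequences. The second follows by choosing a section that misses the exceptional state.
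\end{abstract}

\maketitle

\section{Introduction}

A manifold that carries a globally asymptotically stable equilibrium is contractible. Under \emph{dynamic} feedback, however, this manifold is not the state-space $M$ of the plant. It is the total space $E$ of a bundle over $M$, whose fibre $U$ holds the state of the controller. Belabbas and Ko~\cite{BK} showed that, for connected finite-dimensional $U$, the obstruction nevertheless descends to $M$. They also showed that, over a closed $M$ and in positive dimensions, a trivial bundle remains obstructed after one point of $E$ is discarded.

Their proof of the first result identifies $U$ with the loop space of $M$ up to homotopy, and then invokes a theorem of Serre~\cite{Serre} on the homology of loop spaces, which rests on the spectral sequence of a fibration. Their proof of the second is a series of K\"unneth and Mayer--Vietoris computations, with cases according to the notion of stability, the fibre, and the orientability of $M$.

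The proofs in this note need only a first course in algebraic topology. For the first result, suppose that $E$ is contractible and $M$ is not, and let $H_s(M;\Z)$ be the last nonzero homology group of $M$. We replace $M$ by a complex of dimension at most $s+1$. The boundary map from its $(s+1)$-chains to its $s$-cycles, with suitable coefficients, is then a connecting homomorphism in the total space. It is therefore bijective, and this forces $H_s(M;\Z)=0$. For the second result, a trivial bundle has a section that misses the discarded point, and following this section along the flow contracts $M$.

Among earlier works, the closest to our first argument is that of Borel and Serre~\cite{BS}, who used Leray's spectral sequence to show that Euclidean space has no fibring by compact fibres other than points. The idea of pairing the extreme homology groups of base and fibre is taken from there and from~\cite{Serre}. Once the spectral sequence is available, it settles the case of contractible $E$ quickly. Serre's loop space theorem is applied to a similar question in~\cite{CP}. Our two lemmas are also classical in substance: Lemma~\ref{lem:trim} is a step of the Eckmann--Hilton homology decomposition~\cite[\S4.H]{Hatcher}, and Lemma~\ref{lem:cell} is the cellular computation with which the construction of Serre's spectral sequence begins. What we add is the observation that the former makes the rest of that construction unnecessary. Our second argument adapts the one given by Bhat and Bernstein~\cite{BB} for vector bundles over compact manifolds. The comparison of an attractor with its basin goes back at least to Wilson~\cite{Wilson}; see~\cite{JM} for a survey.

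In all that follows, $M$ and $U$ are nonempty, connected, finite-dimensional smooth manifolds, and $U$ may have a boundary. Compactness is assumed only where stated, and homology groups need not be finitely generated.

\section{On feedback over a fibre bundle}

Let $p:E\to M$ be a smooth fibre bundle with fibre $U$. It is \emph{trivial} if it is isomorphic to the projection $M\times U\to M$. Following~\cite{BK}, a \emph{dynamic feedback} for the control system $\dot x=f(x,u)$ is a vector field on such an $E$ that reads
\[
\dot x=f(x,u),\qquad \dot u=g(x,u)
\]
in local trivializations. We never use this local form, only the continuous flow $\phi_t$ of the closed loop.

Fix $x^*\in M$. A \emph{target} is a set $A\subseteq E$ that is either a single point of $p^{-1}(x^*)$ (the \emph{strong} case) or the whole fibre $p^{-1}(x^*)$ (the \emph{weak} case).

\begin{definition}\label{def:stab}
Let $D\subseteq E$ be an open set containing the target $A$. The feedback \emph{stabilizes $A$ on $D$} if solutions starting in $D$ exist and stay in $D$ for all $t\ge0$, and for every neighborhood $W$ of $A$ there is an open set $W'$, with $A\subseteq W'\subseteq D$, such that
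\begin{enumerate}
\item $\phi_t(W')\subseteq W$ for all $t\geq0$;
\item every solution starting in $D$ enters $W'$.
\end{enumerate}
The stabilization of $x^*$ is \emph{global} if $D=E$, and \emph{$1$-point almost global} if $E-D$ has at most one point.
\end{definition}

In the weak case, one may prefer to test only the neighborhoods $W=p^{-1}(B)$, with $B$ a neighborhood of $x^*$. This asks less when $U$ is not compact, and our proofs apply to it unchanged.

\section{The main results}

The following are Theorems~1 and~2 of~\cite{BK}.

\begin{theorem}\label{th:1}
Let $M$ and $U$ be connected and finite-dimensional. If a dynamic feedback globally stabilizes $x^*\in M$, weakly or strongly, then $M$ is contractible.
\end{theorem}

\begin{theorem}\label{th:2}
Assume in addition that $M$ is closed and that $\dim M,\dim U\geq1$. If a dynamic feedback on $p:E\to M$ stabilizes $x^*$ $1$-point almost globally, weakly or strongly, then the bundle is nontrivial.
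\end{theorem}

The assumptions of connectedness and positive dimension are left implicit in the statements of~\cite{BK}, but are used in the proofs there. They exclude actual counterexamples. The system $\dot\theta=v$, $\dot v=-\theta-v$ on $E=\R^2$, with $p(\theta,v)=e^{i\theta}$, globally stabilizes a point of $S^1$; its fibre is $\Z\times\R$. The north--south flow on $E=S^1$ is $1$-point almost globally stable, and $S^1$ is a trivial bundle both over itself and over a point.

\section{Topological background}

We write $X^k$ for the $k$-skeleton of a complex $X$, and $C_k(X;G)$ and $Z_k(X;G)$ for its cellular chains and cycles with coefficients in $G$. Smooth manifolds can be triangulated, and a closed connected $n$-manifold has $H_n(M;\Z/2)=\Z/2$. We also use four textbook facts.

\begin{itemize}
\item[(T1)] A map of connected CW complexes is a homotopy equivalence if it induces isomorphisms on homotopy groups. If both complexes are simply connected, isomorphisms on integral homology suffice \cite[Theorem~4.5, Corollary~4.33]{Hatcher}.

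\item[(T2)] A bundle $U\to E\to X$ has an exact sequence
\[
\cdots\to\pi_k(U)\to\pi_k(E)\to\pi_k(X)\to\pi_{k-1}(U)\to\pi_{k-1}(E)\to\cdots .
\]
Consequently, if $h:X'\to X$ is a homotopy equivalence, then $h^*E\to E$ induces isomorphisms on homotopy groups, and hence on homology \cite[Theorem~4.41, Propositions~4.48 and~4.21]{Hatcher}.

\item[(T3)] A bundle over a simplex is trivial~\cite[\S11]{Steenrod}. Applied in dimensions $1$ and $2$, this shows that a path in the base identifies the homology groups of the fibres over its ends, in a way that depends only on the homotopy class of the path.

\item[(T4)] If $H_s(X;F)=H_{s+1}(X;F)=0$ for every field $F$, then $H_s(X;\Z)=0$. Indeed, by universal coefficients~\cite[Theorem~3A.3]{Hatcher}, $H_s(X;\Q)=0$ makes this group torsion, while $H_{s+1}(X;\Z/\ell)=0$ excludes elements of prime order $\ell$.
\end{itemize}

The next lemma is standard as well, but its proof is short enough to include.

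\begin{lemma}\label{lem:trim}
Let $M$ be a simply connected CW complex with $H_k(M;\Z)=0$ for all $k>s$, where $s\geq2$. Then $M$ is homotopy equivalent to a simplicial complex of dimension at most $s+1$.
\end{lemma}

\begin{proof}
The group $\partial C_{s+1}(M;\Z)$ is free, being a subgroup of $C_s(M;\Z)$. Choose chains $c_\alpha$ whose boundaries form a basis of it. The Hurewicz homomorphism $\pi_{s+1}(M^{s+1},M^s)\to C_{s+1}(M;\Z)$ is onto, since its image contains every cell. So each $c_\alpha$ is represented by a map of an $(s+1)$-disc into $M^{s+1}$ that sends the boundary into $M^s$. Attaching these discs to $M^s$ gives a simply connected complex $X$ and a map $X\to M$.

The two complexes have the same cycles and the same boundaries in degrees $\le s$, and neither has homology in higher degrees. By (T1), the map is a homotopy equivalence. Finally, every CW complex is homotopy equivalent to a simplicial complex of the same dimension~\cite[Theorem~2C.5]{Hatcher}.
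\end{proof}

\section{Proofs of the theorems}

The dynamics enter only through the following proposition.

\begin{proposition}\label{prop:flow}
If a feedback stabilizes a target $A$ on $D$, where $E-D$ has at most one point, then the inclusion $A\to D$ is a homotopy equivalence.
\end{proposition}

\begin{proof}
The neighborhoods $W$ of Definition~\ref{def:stab} have intersection $A$, so $\phi_t(A)\subseteq A$ for $t\ge 0$. Choose one such $W\subseteq D$ that deformation retracts onto $A$: a small ball (or half-ball) in the strong case, and $p^{-1}(B)\cong B\times U$ for a small ball $B$ in the weak case. A compact set $K\subseteq D$ is covered by finitely many of the open sets $\phi_t^{-1}(W')$, so $\phi_T(K)\subseteq W$ for $T$ large.

Thus the flow, followed by the retraction of $W$, deforms any map of a cube $(I^k,\partial I^k)\to(D,A)$, $k\geq0$, through maps of pairs to a map into $A$. Hence $D$ is connected and all $\pi_k(D,A)$ vanish, and (T1) applies.
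\end{proof}

Theorems~\ref{th:1} and~\ref{th:2} are thereby reduced to two topological statements. These contain Theorems~6 and~7 of~\cite{BK}, where $A$ is assumed to be a deformation retract.

\begin{theorem}\label{th:A}
Let $M$ and $U$ be connected and finite-dimensional. If the inclusion of a target $A\to E$ is a homotopy equivalence, then $M$ is contractible.
\end{theorem}

\begin{theorem}\label{th:B}
Let $M$ be closed, let $\dim M,\dim U\geq1$, and let $E-D$ have at most one point. If the inclusion of a target $A\to D$ is a homotopy equivalence, then the bundle is nontrivial.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:A}}
The two kinds of target are handled in turn.

\runin{Obstruction in the weak case.}
The maps $\pi_k(U)\to\pi_k(E)$ in (T2) are bijective. Hence all $\pi_k(M)$ vanish, and $M$ is contractible by (T1).

\runin{Obstruction in the strong case.}
Cellular homology identifies the connecting homomorphism $H_{k+1}(X^{k+1},X^k)\to H_k(X^k)$ with the boundary map from $(k+1)$-chains to $k$-cycles. The usual proof also works in a bundle, once degrees are shifted by the top degree of the fibre.

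\begin{lemma}\label{lem:cell}
Let $q:Y\to X$ be a bundle with fibre $U$ over a simply connected simplicial complex, and put $Y_k=q^{-1}(X^k)$. Let $F$ be a field, suppose that $H_j(U;F)=0$ for $j>r$, and put $G=H_r(U;F)$. Then, for every $k\ge0$, the connecting homomorphism
\[
H_{k+r+1}(Y_{k+1},Y_k;F)\longrightarrow H_{k+r}(Y_k;F)
\]
is isomorphic to $\partial:C_{k+1}(X;G)\to Z_k(X;G)$.
\end{lemma}

\begin{proof}
We omit $F$ from the notation. Since $X$ is simply connected, (T3) identifies the homology of all fibres consistently with $H_*(U)$. Over an oriented $k$-simplex $\sigma$ the bundle is a product, so the cross product with $\sigma$ gives an isomorphism
\[
H_j(U)\to H_{k+j}(q^{-1}\sigma,q^{-1}\partial\sigma),\qquad a\mapsto\sigma\times a .
\]
It does not depend on the trivialization: two trivializations differ by a family of homeomorphisms of the fibre indexed by $\sigma$, and contracting $\sigma$ makes this family constant. Summing over $\sigma$, excision gives
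\begin{equation}\label{eq:chains}
H_{k+j}(Y_k,Y_{k-1})=C_k(X;H_j(U)).
\end{equation}
(To excise, first enlarge $X^{k-1}$ to the complement in $X^k$ of the barycentres of the $k$-simplices. By (T2), this changes no homology group.)

By~\eqref{eq:chains} and induction on $k$, we have $H_i(Y_k)=0$ for $i>k+r$. The exact sequence of the pair $(Y_k,Y_{k-1})$ therefore contains
\[
0\longrightarrow H_{k+r}(Y_k)\xrightarrow{\ \iota_k\ }C_k(X;G)\xrightarrow{\ \delta_k\ }H_{k+r-1}(Y_{k-1}).
\]
The boundary of $\sigma\times a$ is $\partial\sigma\times a$, so $\iota_{k-1}\delta_k=\partial$. As $\iota_{k-1}$ is injective, $\ker\delta_k=Z_k(X;G)$. Thus $\iota_k$ maps $H_{k+r}(Y_k)$ isomorphically onto $Z_k(X;G)$, and it carries $\delta_{k+1}$ to $\partial$.
\end{proof}

Now let $E$ be contractible. Since $U$ is connected, (T2) shows that $M$ is simply connected. Suppose that $M$ is not contractible. By (T1), and because $\dim M<\infty$, there is a largest $s\geq2$ with $H_s(M;\Z)\neq0$. Lemma~\ref{lem:trim} provides a homotopy equivalence $h:X\to M$ from a simplicial complex of dimension at most $s+1$. Let $Y=h^*E$. Then $Y=Y_{s+1}$, and by (T2) this space has the homology of a point.

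Fix a field $F$. Because $\dim U<\infty$, there is a largest $r\geq0$ with $G=H_r(U;F)\neq0$. In the exact sequence
\[
H_{s+r+1}(Y;F)\to H_{s+r+1}(Y,Y_s;F)\to H_{s+r}(Y_s;F)\to H_{s+r}(Y;F),
\]
the outer groups vanish, so the middle arrow is bijective. By Lemma~\ref{lem:cell}, so is
\[
\partial:C_{s+1}(X;G)\to Z_s(X;G).
\]
This says that $H_s(X;G)=H_{s+1}(X;G)=0$. Since $F$ is a direct summand of $G$, the same holds with coefficients in $F$. The field was arbitrary, so (T4) gives $H_s(M;\Z)=0$, contrary to the choice of $s$. \qed

\subsection{Proof of Theorem~\ref{th:B}}
One argument covers both kinds of target. Suppose that $E=M\times U$. Since $U$ has more than one point, some constant section $c(x)=(x,u_0)$ takes its values in $D$. By hypothesis, $\id_D$ is homotopic to a map $\rho:D\to D$ with image in $A\subseteq p^{-1}(x^*)$. Therefore
\[
\id_M=p\circ c\ \simeq\ p\circ\rho\circ c\equiv x^*,
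\]
and $M$ is contractible. This contradicts $H_n(M;\Z/2)=\Z/2$, where $n=\dim M\geq1$. \qed

\begin{remark}
In the weak case, twisting does not help either: on \emph{any} bundle with $\dim U\geq1$, weak $1$-point almost global stabilization forces $M$ to be contractible. Indeed, if $1\le k\leq\dim M<\dim E$, general position moves any map $(I^k,\partial I^k)\to(E,A)$ into $D$, keeping its boundary fixed. Hence $\pi_k(M)\cong\pi_k(E,A)$ vanishes by Proposition~\ref{prop:flow}. By the Hurewicz theorem, $M$ then has the homology of a point, and (T1) applies.
\end{remark}

\end{document}
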